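\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\E}{\mathbb{E}}

\title{\bf Model Predictive Control of Infinite-Horizon Restless Bandits:\\
A Look-Ahead Window Independent of the Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far model predictive control (MPC) must look ahead in the
average-reward restless bandit problem. Our main result is that, with the
relative value function as terminal reward, a window polynomial in
$1/\varepsilon$ gives accuracy $\varepsilon$, up to a sampling error that
vanishes as the number $N$ of arms grows. The window does not depend on $N$,
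even when all arms are different and multichain. This proves a conjecture of
Narasimha and Gast. For identical arms, we answer a question of Yan by
characterizing the exponential turnpike property of non-degenerate models. It
holds for almost every model, and then a window $O(\log N)$ gives an
$O(1/\sqrt N)$ optimality gap. The exceptions come from oscillations sustained
by the budget constraint. They can force the window to be exponential in the
number of arm states, and without a terminal reward they can defeat every window.
\end{abstract}

\section{Introduction}

In a Restless Bandit (RB), a controller activates a fixed fraction of $N$
Markovian arms at each time step \cite{whittle}. Exact optimization is
intractable \cite{pt}. One of the best heuristics in practice is MPC: solve a
deterministic version of the problem over the next $\tau$ steps, apply the first
control, and repeat. Yan \cite{yan} asked whether an exponential turnpike
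property determines a good window $\tau$. For heterogeneous arms, Narasimha and
Gast \cite{ng} bounded the optimality gap by
$\varepsilon+O(\tau(\varepsilon)/\sqrt N)$. Their window $\tau(\varepsilon)$ may
depend on $N$, so this bound alone does not give asymptotic optimality. They
conjectured that there is no such dependence. This paper addresses both problems.

\medskip\noindent\textbf{Contributions:}
\begin{itemize}
\item For any population of arms with at most $S$ states each, a window
$(C/\varepsilon)^{52S^2}$ suffices for accuracy $\varepsilon$, with $C$
independent of the population (Theorems~\ref{thm:gap} and~\ref{thm:main}).
We need no unichain, uniqueness or non-degeneracy assumption.
\item For identical arms in a non-degenerate model, the exponential turnpike
property holds if and only if an explicit matrix has no eigenvalue on the unit
circle. This is the case for almost every model (Theorem~\ref{thm:turnpike}).
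\item We give a six-state bandit on which MPC without a terminal reward fails for
every window (Theorem~\ref{thm:fail}). With the terminal reward, the worst-case
window is $\Omega(1/\varepsilon)$ for fixed $S$, and is $e^{\Omega(S)}$ for
$\varepsilon$ of order $S^{-2}$ (Theorem~\ref{thm:lower}).
\end{itemize}

\noindent\textbf{Notations:} Populations are row vectors, functions of the state
are column vectors, and a dot denotes their pairing. Two probability vectors
$\nu,\nu'$ \emph{overlap by} $\rho$ if $\sum_s\min(\nu_s,\nu'_s)\ge\rho$. Unless
stated otherwise, $C$ is a constant that may change from line to line and depends
only on the parameters $S,\alpha,k,\rho$ introduced below.

\section{Problem Setup and Literature Review}

\subsection{Model Description}

Each of the $N$ arms has a fixed type $i$, and $w_i>0$ is the fraction of arms of
that type. There may be anywhere from one to $N$ types. Type $i$ has its own state
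space $\calS_i$, with $|\calS_i|\le S$, and $\calS$ is the disjoint union of these
spaces. An arm in state $s$ that takes action $a\in\{0,1\}$ earns
$r(s,a)\in[-1,1]$. It then moves within its type according to $P^a(s,\cdot)$,
independently of the other arms. Exactly $\alpha N$ arms take action $1$ at each
step, where $0<\alpha<1$ and $\alpha N$ is an integer. The \emph{value} of a
policy is the lower limit of its expected time-averaged reward per arm.

A population is a point of
$\Delta:=\{x\ge0: x(\calS_i)=w_i\text{ for all }i\}$. Its feasible controls and
its expected successor are
\[
\calY(x):=\Big\{y\ge0:\ y(s,0)+y(s,1)=x(s),\ \sum_s y(s,1)=\alpha\Big\},
\qquad
\phi(y):=\sum_{s,a}y(s,a)P^a(s,\cdot).
\]

\subsection{The Approach via Model Predictive Control}

\subsubsection{The CEC Problem and Its Stationary Point}

The Certainty Equivalence Control (CEC) problem of \cite{yan} has the dynamics
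$y_t\in\calY(x_t)$, $x_{t+1}=\phi(y_t)$. Let $(x^*,y^*)$ solve its static problem
\begin{equation}\label{eq:static}
g:=\max\{y\cdot r:\ x\in\Delta,\ y\in\calY(x),\ \phi(y)=x\}.
\end{equation}
Time-averaging shows that no policy has value above $g$. The \emph{linear control}
activates a fraction $\alpha$ of every state. It is always feasible and has
transition matrix $P^\alpha:=\alpha P^1+(1-\alpha)P^0$.

\begin{assu}[Uniform Reachability]\label{as:reach}
There are $k\ge1$ and $\rho\in(0,1)$ such that:
\begin{enumerate}
\item[(a)] $x(P^\alpha)^k\ge\rho x^*$ for all $x\in\Delta$;
\item[(b)] for any states $s,s'$ of the same type, the law at time $k$ of an arm
started at $s$ under any policy overlaps $(P^\alpha)^k(s',\cdot)$ by $\rho$.
\end{enumerate}
\end{assu}

Both conditions hold if $(P^\alpha)^k\ge\rho$ entrywise within each type. For
identical arms they hold, for some $k$ and $\rho$, in the weakly communicating and
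aperiodic setting of \cite[Lemma 2]{yan}. Indeed, the closed communicating class
then supports $x^*$, every policy enters it, and every row of a high power of
$P^\alpha$ is positive on it. Individual policies, including the optimal ones, may
be periodic, multichain or arbitrarily slow to mix.

Let $\lambda$ be an optimal multiplier of the budget constraint in
\eqref{eq:static}. Let $g_i$ and $h$ solve the optimality equation
\begin{equation}\label{eq:acoe}
g_i+h(s)=\max_a\,[\,r(s,a)-\lambda a+P^ah(s)\,],\qquad s\in\calS_i,
\end{equation}
with $\min_{\calS_i}h=0$. A solution exists by Lemma~\ref{lem:bounds} below, and
duality gives $g=\sum_iw_ig_i+\lambda\alpha$. The \emph{rotated cost}
$c(s,a):=g_i+h(s)-r(s,a)+\lambda a-P^ah(s)$ is nonnegative and satisfies
\begin{equation}\label{eq:rot}
y\cdot r=g-y\cdot c+x\cdot h-\phi(y)\cdot h\quad\text{for }y\in\calY(x).
\end{equation}
In particular $y^*\cdot c=0$.

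\subsubsection{The MPC Policy}

\begin{defi}[MPC with Window $\tau$ and Terminal Reward $f$]\label{def:mpc}
At the current population $x_0$, maximize
$\sum_{t<\tau}y_t\cdot r+x_\tau\cdot f$ over CEC trajectories, breaking ties
arbitrarily, and apply $y_0$.
\end{defi}

We consider $f=0$, as in the steering control of \cite{yan}, and $f=h$, as in the
LP-update policy of \cite{gn,ng}. In the $N$-armed system, an arm in state $s$ is
assigned the activation probability $y_0(s,1)/x_0(s)$. These probabilities are
rounded in pairs \cite{srinivasan}: two fractional ones are moved by opposite
amounts, at random and with mean zero, so that one of them becomes $0$ or $1$.
After at most $N$ moves, exactly $\alpha N$ arms are active.

By \eqref{eq:rot}, MPC solves the minimization problem defining $J_\tau$ in
\[
J_\tau(x_0):=\min\Big[\sum_{t<\tau}y_t\cdot c+x_\tau\cdot(h-f)\Big],
\qquad
\delta_\tau:=\sup_{x\in\Delta}\,[J_\tau(x)-J_{\tau-1}(x)].
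\]
We call $\delta_\tau$ the \emph{residual}. When $f=h$, the function $J_\tau$ is
nondecreasing in $\tau$.

\subsubsection{Price Paths}

Given prices $p_0,\dots,p_{\tau-1}$, set $V_\tau:=h-f$ and
\begin{align*}
V_t(s)&:=\min_a\,[\,c(s,a)+p_t(a-\alpha)+P^aV_{t+1}(s)\,],\\
A_t(s,a)&:=c(s,a)+p_t(a-\alpha)+P^aV_{t+1}(s)-V_t(s)\ \ge 0.
\end{align*}
The price term vanishes against any feasible control. Hence, for all $x\in\Delta$
and $y\in\calY(x)$,
\begin{equation}\label{eq:dual}
y\cdot A_t=y\cdot c+\phi(y)\cdot V_{t+1}-x\cdot V_t,
\qquad\text{and so}\qquad x\cdot V_t\le J_{\tau-t}(x).
\end{equation}
By linear programming duality, each $x_0$ has an \emph{optimal price path}, for
which $x_0\cdot V_0=J_\tau(x_0)$. Write
$\spn V:=\max_i(\max_{\calS_i}V-\min_{\calS_i}V)$. The next lemma is proved in
Section~\ref{sec:lemmas}.

\begin{lem}[Uniform Bounds]\label{lem:bounds}
Under Assumption~\ref{as:reach}, Equation~\eqref{eq:acoe} has a solution, and $h$,
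$c$ and $J_\tau$ are bounded by $C$ for $f\in\{0,h\}$. For every optimal price
path, $|p_t|$, $\spn V_t$, $A_t$ and $\sup_{x\in\Delta}|x\cdot V_t|$ are at most
$C$. Each $J_\tau$ is $C$-Lipschitz on $\Delta$ in the $\ell^1$-norm.
\end{lem}

\subsection{Comparison with Related Works}

Policies built around $x^*$ are known to be asymptotically optimal under weak
assumptions \cite{hong-unichain,yan,ga}, and for heterogeneous arms under a mixing
assumption \cite{zhw}. MPC is harder to analyze, because it is never instructed to
approach $x^*$ and may postpone part of its plan forever. The closest results are
\cite{gn} for identical arms and \cite{ng} for heterogeneous arms. The latter also
analyzes a different policy that cuts time into segments. Our subject is the usual
fixed window.

Rotated costs, and the route from a turnpike to a performance bound, come from
economic MPC \cite{grune,damm} and were brought to RBs in \cite{gn}. Shin and
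Zavala \cite{sz} prove exponential sensitivity bounds for linear programs, with
constants that may deteriorate with the window. The idea of analyzing the
zero-cost dynamics through its eigenvalues goes back to von Neumann growth models
\cite{mckenzie}. Our matrix $\Phi$ is the one whose \emph{stability} is used in
\cite{ggy,hong-exp}; here it may be unstable. M\"uller and Gr\"une \cite{mg} give a
deterministic system with a periodic optimum on which MPC fails for all windows of
one parity.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Result & Arms & Window for accuracy $\varepsilon$\\\hline
\cite{gn} & identical & depends on the model\\
\cite{ng} & heterogeneous & may depend on $N$\\
Theorem~\ref{thm:main} & heterogeneous & $(C/\varepsilon)^{52S^2}$\\
Theorem~\ref{thm:turnpike} & identical, almost every model & $O(\log(1/\varepsilon))$\\
Theorem~\ref{thm:lower} & identical, worst case &
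$\Omega(1/\varepsilon)$; $e^{\Omega(S)}$ for $\varepsilon\asymp S^{-2}$\\\hline
\end{tabular}
\end{center}

\noindent\textbf{Roadmap:} Theorem~\ref{thm:gap} reduces the problem to bounding
$\delta_\tau$. Theorem~\ref{thm:main} does so for every population, and
Theorem~\ref{thm:turnpike} gives an exponential bound for almost every homogeneous
one. Section~\ref{sec:examples} contains the lower bounds.

\section{The Look-Ahead Window and Asymptotic Optimality}

\subsection{From the Residual to the Optimality Gap}

\begin{thm}[A Small Residual Gives a Small Gap]\label{thm:gap}
Let Assumption~\ref{as:reach} hold and $f\in\{0,h\}$. From any initial state, the
value $\mathcal V^N_\tau$ of MPC satisfies
\[
g-\mathcal V^N_\tau\le\delta_\tau+C\sqrt{\tau\log(2\tau)/N}.
\]
The last term can be replaced by $C/\sqrt N$ if the arms are identical, or if any
two rows $P^a(s,\cdot)$ and $P^{a'}(s',\cdot)$ of the same type overlap by $\rho$.
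\end{thm}

The proof follows the telescoping scheme of \cite{gn,ng} and is given in
Section~\ref{sec:gap}.

\subsection{A Window That Works for Every Population}

If an optimal plan nearly revisits a population, repeating the loop lengthens the
plan at little cost, and so the residual is small. But $\Delta$ can have dimension
of order $N$, and such a return can take exponentially long. We use a weaker kind
of return, measured only against the optimal prices. The key fact is that the
budget can sustain at most $S$ frequencies in this pairing, however many types
there are. All other frequencies come from individual arms, and the next lemma
places them near roots of unity. It is a weak form of a result of Dmitriev and
Dynkin \cite{dd}, proved in Section~\ref{sec:lemmas}.

\begin{lem}[Frequencies of a Single Arm]\label{lem:roots}
Let $\nu$ be an eigenvalue of a stochastic matrix of order at most $S$. If
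$|\zeta|=1$ and $|1-\nu\zeta|\le\eta$, then $|\zeta^{S!}-1|\le C\sqrt\eta$.
\end{lem}

\begin{thm}[Uniform Look-Ahead Window]\label{thm:main}
Under Assumption~\ref{as:reach} and with $f=h$,
\[
\delta_\tau\le C\,\tau^{-1/(52S^2)}\qquad\text{for all }\tau\ge1,
\]
where $C$ depends only on $S,\alpha,k,\rho$.
\end{thm}

Together with Theorem~\ref{thm:gap}, this shows that MPC is asymptotically optimal
along any sequence of populations with common parameters $S,\alpha,k,\rho$. It
suffices that $\tau\to\infty$, however slowly, and $\tau\log\tau=o(N)$. Under
either additional condition of Theorem~\ref{thm:gap}, a window polynomial in $N$
gives an $O(1/\sqrt N)$ gap.

\begin{proof}
Write $\tau=M+1$. By Lemma~\ref{lem:bounds} we may assume $M>2S+2$. Fix $x_0$ and
put $\delta:=J_{M+1}(x_0)-J_M(x_0)$. Let $(x_t,y_t)$ be an optimal trajectory for
the window $M$, and let $(p,V,A)$ come from an optimal price path for the window
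$M+1$. A bar denotes the average over $0\le t<M$.

Let $s_i$ maximize $\bar x$ on $\calS_i$, and set $W_t(s):=V_t(s)-V_t(s_i)$ for
$s\in\calS_i$. Then $|W_t|\le C$. In sums over $s$, the index $i$ always denotes
the type of $s$.

\paragraph{Step One: the residual is bounded at every lag.}
Let $1\le j\le t\le M$. By \eqref{eq:dual} and the monotonicity of $J$ in the
window,
\begin{align*}
J_{M+1}(x_0)&=x_0\cdot V_0\le\sum_{l<t}y_l\cdot c+x_t\cdot V_t,\\
x_{t-j}\cdot V_t&\le J_{M+1-t}(x_{t-j})\le J_{M-t+j}(x_{t-j})
\le\sum_{l=t-j}^{M-1}y_l\cdot c.
\end{align*}
Since $x_t-x_{t-j}$ has zero mass on each type, these inequalities give
\[
\delta\le(x_t-x_{t-j})\cdot W_t+\sum_{l=t-j}^{t-1}y_l\cdot c.
\]
Average over $t$ and use $\sum_ly_l\cdot c\le C$. Reading indices modulo $M$ adds
at most $j$ bounded terms, so for every $j\ge1$,
\begin{equation}\label{eq:lag}
\delta\le\frac1M\sum_{t\in\mathbb Z/M\mathbb Z}(x_t-x_{t-j})\cdot W_t+\frac{Cj}M.
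\end{equation}

\paragraph{Step Two: all controls are nearly optimal against all prices.}
For any fixed offset $o$, Equation~\eqref{eq:dual} gives
\[
y_t\cdot A_{t+o}=y_t\cdot c+x_{t+1}\cdot V_{t+o+1}-x_t\cdot V_{t+o}.
\]
The sum over all $t$ with $t,t+o\in[0,M)$ telescopes and is at most $C$. There are
fewer than $2M$ offsets, so
\begin{equation}\label{eq:compl}
\bar y\cdot\bar A\le C/M.
\end{equation}

Let $\pi(s)$ be an action maximizing $\bar y(s,\cdot)$, and let
$\mu(s):=\bar y(s,1-\pi(s))$ be the mass of the other action. Let $P$ be the
transition matrix of $\pi$, and put $a_t(s):=A_t(s,\pi(s))$. By \eqref{eq:compl},
\[
\bar x\cdot\bar a\le C/M,\qquad
\sum_s\mu(s)\big(\bar A(s,0)+\bar A(s,1)\big)\le C/M.
\]
Componentwise, $\bar xP\le2\phi(\bar y)$ and $\mu(P^0+P^1)\le\phi(\bar y)$, while
$\phi(\bar y)\le\bar x+x_M/M$. Since $0\le\bar a\le C$, induction on $l$ gives
\begin{equation}\label{eq:prop}
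\bar xP^l\bar a\le C/M,\qquad \mu(P^0+P^1)P^l\bar a\le C/M
\qquad(0\le l\le S).
\end{equation}

\paragraph{Step Three: a linear recurrence of bounded order.}
Let $P_i$ be the block of $P$ on $\calS_i$, and put
\[
\chi_i(z):=\det(I-zP_i),\qquad K_i(z):=\operatorname{adj}(I-zP_i).
\]
By the Cayley--Hamilton theorem, $K_i(z)$ is a linear combination of the matrices
$z^lP_i^{l'}$ with $l'\le l<S$, with coefficients bounded by $C$. Let $Z$ be the
shift $(Z\xi)_t=\xi_{t+1}$, and write
$\langle\xi\rangle:=M^{-1}\sum_{0\le t<M-2S-2}|\xi_t|$.

With $b(s):=\pi(s)-\alpha$ and $c^\pi(s):=c(s,\pi(s))$, we have
$V_t-PV_{t+1}=c^\pi+p_tb-a_t$. Therefore, on $\calS_i$,
\begin{equation}\label{eq:CH}
\chi_i(Z)V=K_i(Z)\,(c^\pi+pb-a).
\end{equation}
We also have
\[
A_t(s,1)-A_t(s,0)=c(s,1)-c(s,0)+p_t+(P^1-P^0)V_{t+1}(s).
\]
Apply $(1-Z)\chi_i(Z)$ to this identity and substitute \eqref{eq:CH}. The constant
terms disappear, leaving
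\[
(1-Z)H_s(Z)p=(1-Z)\Big\{\chi_i(Z)\big[A(s,1)-A(s,0)\big]
+Z\big[(P^1-P^0)K_i(Z)a\big](s)\Big\},
\]
where
\[
H_s(z):=\chi_i(z)+z\big[(P^1-P^0)K_i(z)b\big](s).
\]
This real polynomial has degree at most $S$, bounded coefficients, and
$H_s(0)=1$. Step Two now yields
\begin{equation}\label{eq:price}
\sum_s\mu(s)\,\big\langle(1-Z)H_s(Z)p\big\rangle\le C/M.
\end{equation}

From here on, $x(s)$ and $W(s)$ are regarded as sequences on
$\mathbb Z/M\mathbb Z$, with the norm $\|\xi\|^2:=M^{-1}\sum_t|\xi_t|^2$. We
distinguish two cases. In each we choose a single polynomial $H$ and set
$Q_i(z):=(1-z)H(z)\chi_i(z)$.

\emph{Case 1: $\sum_s\mu(s)\ge M^{-1/2}$.} By \eqref{eq:price}, some $H:=H_s$
satisfies $\langle(1-Z)H(Z)p\rangle\le CM^{-1/2}$. Since the prices are common to
all arms, we can apply $(1-Z)H(Z)$ to \eqref{eq:CH} for every type. Using
\eqref{eq:prop}, and absorbing at most $C$ bounded boundary terms, we get
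\[
\sum_s\bar x(s)\langle Q_i(Z)V(s)\rangle\le CM^{-1/2}.
\]
The same holds for $W$, because $w_i\le S\bar x(s_i)$. As $W$ is bounded, passing
to cyclic indices costs only $C/M$, and
\begin{equation}\label{eq:case1}
\sum_s\bar x(s)\,\|Q_i(Z)W(s)\|^2\le CM^{-1/2}.
\end{equation}

\emph{Case 2: $\sum_s\mu(s)<M^{-1/2}$.} Take $H:=1$. For $t\ge1$, the norm
$\|x_t-x_{t-1}P\|_1$ is at most twice the mass that deviates from $\pi$ at time
$t-1$. Its cyclic average is therefore at most $CM^{-1/2}$. Multiplying by
$(1-Z^{-1})K_i(Z^{-1})$ and using $x_t(s)\le w_i$, we get
\begin{equation}\label{eq:case2}
\sum_s w_i^{-1}\,\|Q_i(Z^{-1})x(s)\|^2\le CM^{-1/2}.
\end{equation}

\paragraph{Step Four: one lag serves all types.}
Put $\varepsilon:=M^{-1/(52S^2)}$ and $\eta:=\varepsilon^{2S+2}$. Write
$H(z)=\prod(1-\nu z)$, a product over at most $S$ nonzero numbers $\nu$. By
Dirichlet's simultaneous approximation theorem, there is a positive multiple $j$
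of $S!$ such that
\[
j\le C\varepsilon^{-S}\qquad\text{and}\qquad
|(\nu/|\nu|)^j-1|\le\varepsilon\ \text{ for each of these }\nu.
\]
We claim that, for every type $i$ and every $|\zeta|=1$,
\begin{equation}\label{eq:res}
|Q_i(\zeta)|<\eta^{2S+1}\quad\Longrightarrow\quad|1-\zeta^j|\le C\varepsilon.
\end{equation}
Indeed, $Q_i$ is a product of at most $2S+1$ factors $1-\nu z$, so one of them has
$|1-\nu\zeta|<\eta$. If this factor comes from $(1-z)\chi_i$, then $\nu$ is an
eigenvalue of $P_i$, and Lemma~\ref{lem:roots} gives
$|1-\zeta^j|\le Cj\sqrt\eta\le C\varepsilon$. If it comes from $H$, then
$|\zeta^{-1}-\nu/|\nu||\le2\eta$, and $|1-\zeta^j|\le\varepsilon+2j\eta$. This
proves \eqref{eq:res}.

The contribution of a state $s$ to the sum in \eqref{eq:lag} is the inner product
of $x(s)$ with $(1-Z^j)W(s)$. Expand it in the Fourier basis, on which $Z$ acts by
roots of unity $\zeta$, and split the frequencies according to \eqref{eq:res}.
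Since $|Q_i(\zeta^{-1})|=|Q_i(\zeta)|$, the contribution is at most
\[
C\varepsilon\|x(s)\|\,\|W(s)\|
+\frac{2}{\eta^{2S+1}}\min\Big\{\|x(s)\|\,\|Q_i(Z)W(s)\|,\
\|Q_i(Z^{-1})x(s)\|\,\|W(s)\|\Big\}.
\]
We have $\|x(s)\|^2\le w_i\bar x(s)\le w_i^2$, $\|W(s)\|\le C$ and
$\sum_sw_i\le S$. Sum over $s$ and apply the Cauchy--Schwarz inequality with
\eqref{eq:case1} or \eqref{eq:case2}. This gives
\[
\delta\le C\varepsilon+C\varepsilon^{-(2S+1)(2S+2)}M^{-1/4}+C\varepsilon^{-S}/M.
\]
Finally, $M^{-1/4}=\varepsilon^{13S^2}$ and $(2S+1)(2S+2)+1\le13S^2$. Hence
$\delta\le C\varepsilon$.
\end{proof}

\subsection{The Exponential Turnpike Property}

In this subsection the arms are identical, and constants may depend on the model.
Call the model \emph{regular} if
\begin{itemize}
\item $y^*$ uses both actions in one state $s^\circ$ and exactly one action
$\pi(s)$ in every other state;
\item $c(s,a)>0$ whenever $y^*(s,a)=0$.
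\end{itemize}
Set $\pi(s^\circ):=0$, regard $\pi$ as a column vector, and define
\[
\Phi:=P^\pi-\pi\,\big(P^1(s^\circ,\cdot)-P^0(s^\circ,\cdot)\big),
\]
acting on row vectors of sum zero. A zero-cost control follows $\pi$ outside
$s^\circ$ and spends the remaining budget at $s^\circ$. It therefore maps $x-x^*$
to $(x-x^*)\Phi$.

\begin{thm}[Criterion for an Exponential Turnpike]\label{thm:turnpike}
In parts (a) and (b), let the model be regular and satisfy
Assumption~\ref{as:reach}.
\begin{enumerate}
\item[(a)] Suppose $\Phi$ has no eigenvalue of modulus one. Then there is
$\vartheta<1$ such that, for $f\in\{0,h\}$ and every optimal trajectory with
window $\tau$,
\begin{equation}\label{eq:turnpike}
\|x_t-x^*\|_1\le C\vartheta^{\min(t,\tau-t)}.
\end{equation}
Moreover $\delta_\tau\le C\vartheta^{\tau/2}$, so a window $O(\log N)$ gives an
$O(1/\sqrt N)$ gap.
\item[(b)] If $\Phi$ has an eigenvalue of modulus one, then \eqref{eq:turnpike}
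fails for $f=h$.
\item[(c)] Lebesgue-almost every $(P^0,P^1,r,\alpha)$ satisfies all the hypotheses
of (a).
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $e_t:=x_t-x^*$. By regularity,
$\|e_{t+1}-e_t\Phi\|_1\le C\,y_t\cdot c$. Solve this recursion forward on the
stable subspace of $\Phi$ and backward on the unstable one. For $l<l'$ this gives
\[
\sum_{t=l}^{l'}\|e_t\|_1\le
C\Big(\|e_l\|_1+\|e_{l'}\|_1+\sum_{t=l}^{l'-1}y_t\cdot c\Big).
\]
Resting at $x^*$ is free, so $J_m(x^*)$ is nonincreasing in $m$. Optimality and the
Lipschitz bound then give
\[
\sum_{t=l}^{l'-1}y_t\cdot c=J_{\tau-l}(x_l)-J_{\tau-l'}(x_{l'})
\le C(\|e_l\|_1+\|e_{l'}\|_1).
\]
Thus $E_l:=\sum_{t=l}^{\tau-l}\|e_t\|_1$ satisfies $E_0\le C$ and
$E_l\le C(E_l-E_{l+1})$. It decays geometrically, which proves
\eqref{eq:turnpike}.

Now take an optimal trajectory for the window $\tau-1$, and let
$t=\lfloor(\tau-1)/2\rfloor$. Comparing with $x^*$ once more,
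\[
J_\tau(x_0)-J_{\tau-1}(x_0)\le J_{\tau-t}(x_t)-J_{\tau-1-t}(x_t)
\le C\|e_t\|_1\le C\vartheta^{\tau/2}.
\]
The bound on the gap follows from Theorem~\ref{thm:gap}.

(b) There is a real $e_0$ for which $\|e_0\Phi^t\|_1$ stays between two positive
constants. If $e_0$ is scaled down enough, $x^*+e_0\Phi^t$ is a feasible trajectory
of zero cost. It is optimal for every window and does not approach $x^*$.

(c) Almost every pair of kernels is strictly positive, and then
Assumption~\ref{as:reach} holds. Problem~\eqref{eq:static}, written in the variable
$y$, has $S+1$ independent equality constraints. A vertex therefore has at most
$S+1$ positive coordinates, and by positivity it has at least one per state. It
has exactly $S$ only if $\alpha$ is the activation rate of a deterministic policy,
which excludes finitely many $\alpha$. For almost every $r$ the optimal vertex is
unique. A unique non-degenerate optimal vertex has positive reduced costs outside
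its support, so the model is regular.

If $\Phi$ has an eigenvalue of modulus one, then $\det(I-\Phi\otimes\Phi)=0$. For
each of the finitely many pairs $(\pi,s^\circ)$, this determinant is a polynomial
in the kernels. It equals $1$ when all rows are uniform, since then $\Phi=0$. Its
zero set is therefore null.
\end{proof}

\section{Resonant Examples}\label{sec:examples}

All examples have identical arms and $\alpha=1/2$.

\subsection{Without a Terminal Reward, No Window Suffices}

\begin{thm}[Failure for Every Window]\label{thm:fail}
There is a six-state bandit satisfying Assumption~\ref{as:reach} on which MPC with
$f=0$ has
\[
g-\mathcal V^N_\tau\ge\frac1{15}-\frac1{10\sqrt N}
\]
for every window $\tau$, every even $N$ and every initial state.
\end{thm}

By Theorems~\ref{thm:gap} and~\ref{thm:main}, the optimal value of this bandit
tends to $g$. The loss is thus due to the policy.

\begin{proof}
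A state is a pair $(z,F)\in\{\circ,0,1\}\times\{0,1\}$. The action $a$ is a
\emph{mismatch}, written $E=1$, if $z\ne\circ$ and $a\ne z$; otherwise $E=0$. From
$z=\circ$ the arm moves to $z'=a$. From $z\ne\circ$ it moves to $\circ,0,1$ with
probabilities $\frac12,\frac14,\frac14$. Independently, $F'=1$ with probability
$(F+E)/2$. The reward is given by
\[
5r=F-2E+3a\,\mathbf 1\{z=\circ\}-3\cdot\mathbf 1\{z=1\}.
\]
The matrix $P^\alpha$ is irreducible and aperiodic, so Assumption~\ref{as:reach}
holds.

Along a CEC trajectory, the mass $\sigma_t$ at $\circ$ obeys
$\sigma_{t+1}=(1-\sigma_t)/2$. Write the active mass at $\circ$ as
$\sigma_t/2+u_t$. The mass at $z=1$ is then $(1-\sigma_t)/2+u_{t-1}$, and for $t=0$
this defines $u_{-1}$. The feasible range is
$|u_t|\le\frac12\min(\sigma_t,1-\sigma_t)$, and the least mismatched mass
compatible with the budget is $|u_t+u_{t-1}|$.

In the long run, $F$ and $E$ have the same average and $\sigma_t\to1/3$. The
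average of $5r$ is therefore $-\frac12$ minus the average mismatch. Since
$u\equiv0$ avoids all mismatches, $g=-1/10$.

Put $T:=\tau-1$ and $v_t:=(-1)^{T-t}u_t$. A mismatch at time $t$ costs $2$, of which
$1-2^{t-T}$ is recovered through $F$ within the window. The last two terms of the
reward telescope. So MPC minimizes
\[
\sum_{t=0}^T(1+2^{t-T})\,|v_t-v_{t-1}|-3v_T.
\]

Let $\ell:=\frac16-\frac12|\sigma_0-\frac13|$, which lies below the upper end of
every feasible range. We claim that every minimizer has $v_0\ge\ell$. Otherwise,
add $d_t:=(\ell-v_t)^+$ to $v_t$ for all $t\ge0$. The term $t=0$ grows by at most
$(1+2^{-T})d_0$. The other terms decrease by
\[
\sum_{t=1}^T(1+2^{t-T})|d_t-d_{t-1}|+3d_T>(1+2^{-T})d_0,
\]
which is a contradiction.

Thus the control applied by MPC satisfies $(-1)^Tu_0\ge\ell$ at every step. In the
$N$-armed system, the indicators $\mathbf 1\{z=\circ\}$ are independent
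uncontrolled chains, so $\limsup\E|\sigma_0-\frac13|\le1/(2\sqrt N)$ as time goes
on. The next value of $u_{-1}$ has conditional mean $u_0$. The expected mismatch is
at least $(-1)^T\E(u_0+u_{-1})$, and hence at least $\frac13-1/(2\sqrt N)$ in the
long run.
\end{proof}

\subsection{With the Terminal Reward, Long Windows Can Be Necessary}

A \emph{rest point} is a population that the deterministic MPC rule maps to itself,
under any tie-breaking. Its \emph{loss} is $g$ minus its reward. In this subsection
$C$ and $\gamma>0$ are absolute constants.

\begin{thm}[Lower Bounds on the Window]\label{thm:lower}
The following bandits exist. Each satisfies Assumption~\ref{as:reach} with
$k\le S$ and $\rho=1/16$, and has $f=h=0$.
\begin{enumerate}
\item[(a)] For every large $\tau$, a bandit with $20$ states and a rest point of
loss at least $\gamma/\tau$.
\item[(b)] For every large $m$ and $Cm\le\tau\le e^{\gamma m}$, a bandit with at most
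$Cm$ states and a rest point of loss at least $\gamma/m^2$.
\item[(c)] For every $m$, a bandit with at most $Cm$ states such that
$\delta_\tau\ge\gamma_m\tau^{-4/m}$ for all $\tau$, where $\gamma_m>0$.
\end{enumerate}
\end{thm}

The three parts use one construction, in which the budget imposes a prescribed
linear recurrence.

\paragraph{The construction.}
Let $H=\sum_jH_jz^j$ and $G=\sum_jG_jz^j$ have degree at most $n$, coefficients in
$[-1,1]$, and $H_0=G_0=1$. Fix $u^*\in[0,1]$ and $\kappa\in(0,1]$.

An arm is either idle or at a position $0,\dots,n$ on one of two lines, named $H$
and $G$. An idle arm enters position $0$ of each line with probability $1/(2n+2)$
and otherwise stays idle. On a line it advances by one position per step, and after
position $n$ it becomes idle. These moves do not depend on the actions. In
stationarity the idle mass is $1/2$, and each position has mass $\sigma:=1/(4n+4)$.

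The arm remembers the action $a$ that it took at position $0$. At position $j\ge1$
it \emph{requests} action $1$ with probability $\frac12+(a-\frac12)H_j$ on line $H$,
or $\frac12+(a-\frac12)G_j$ on line $G$. Otherwise it requests action $0$. An idle
arm draws a fresh request at each step, with a fixed probability specified below.
The request is part of the state, so there are $8n+4$ states. Denying a request
earns $-1$, activating at position $0$ of line $G$ earns $-\kappa$, and all other
rewards are $0$.

Keep the positions in stationarity, and let $u_t,v_t\in[0,1]$ be the fractions
activated at position $0$ of lines $H$ and $G$. The population is determined by the
last $n$ values of $(u,v)$. Choose the idle request probability so that
$(u,v)\equiv(u^*,0)$ meets the budget with no denial. This is possible because the
lines carry total mass $1/2$. Then $g=0$, and we may take $\lambda=0$ and $h=0$.
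For a general trajectory, put
\begin{equation}\label{eq:rec}
e_t:=\sum_j\big(H_ju_{t-j}+G_jv_{t-j}\big)-H(1)u^*.
\end{equation}
Granting all requests would miss the budget by $\sigma e_t$. The cost at time $t$ is
therefore at least $\sigma(|e_t|+\kappa v_t)$, and this bound is attained when
$e_t=0$.

To check Assumption~\ref{as:reach}, take $k=2n+2$. Under any policy, an arm is idle
at each time in $[n+1,k]$ with probability at least
$(1-\frac1{n+1})^{2n+2}\ge\frac1{16}$. This gives condition (b). It also puts mass at
least $\sigma/8$ on every position at time $k$. The linear control splits that mass
equally between the two remembered actions, which gives condition (a).

Let $d_t$ and $b_t$ be the Taylor coefficients of $1/H$ and $-G/H$. Put
$B_t:=b_0+\dots+b_t$ and $B_{-1}:=0$. When $H(1)\ne0$, put $B_*:=-G(1)/H(1)$. As
before, $T:=\tau-1$.

\begin{lem}[A Costly Rest Point]\label{lem:rest}
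Suppose that $b_T>\max(0,b_0,\dots,b_{T-1})$ and that, for some $K\ge1$,
\[
0\le B_{T-1}-B_t\le K\quad(-1\le t<T),\qquad 0<B_{T-1}-B_*\le K.
\]
Set $\bar v:=1/(2K)$, $u^*:=\bar v(B_{T-1}-B_*)$ and
$\kappa:=\min\{1,\ b_T/(2\max_{t\le T}|d_t|)\}$. Then MPC has a rest point of loss
$\sigma\kappa\bar v$.
\end{lem}

\begin{proof}
Let $\bar u:=\bar vB_{T-1}$, and start from the population whose past is constantly
$(\bar u,\bar v)$. Since $H(1)\bar u+G(1)\bar v=H(1)u^*$, solving \eqref{eq:rec} gives
\[
u_t=\bar u-\bar vB_t+\sum_{l=0}^t(b_{t-l}v_l+d_{t-l}e_l).
\]
The constraint $u_T\ge0$ reads $\sum_l(b_{T-l}v_l+d_{T-l}e_l)\ge\bar vb_T$.
Multiplying by $\kappa/b_T$ yields
\[
\sum_{l\le T}(\kappa v_l+|e_l|)\ge\kappa\bar v,
\]
with equality only if $e\equiv0$, $v_0=\bar v$ and $v_l=0$ for $l\ge1$. This plan is
feasible, because it has $u_t=\bar v(B_{T-1}-B_{t-1})\in[0,\frac12]$. Hence every
optimal plan begins with $(\bar u,\bar v)$, which reproduces the initial population.
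\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $n=2$, $\xi:=3^{1/T}$, $H=(1-\xi z)(1+z/2)$ and $G=1-z-z^2$. Partial
fractions give $b_0=-1$ and
\[
b_t=\beta_1\xi^t+\beta_2(-\tfrac12)^t\quad(t\ge1),
\qquad\text{where }(\beta_1,\beta_2)\to(\tfrac23,\tfrac13)\text{ as }T\to\infty.
\]
For large $T$, we have $\frac13\le b_t\le\frac32$ on $1\le t\le T/2$. Beyond $T/2$ the
sequence is strictly increasing, and $b_T\to2$. Also $\max_{t\le T}|d_t|\le3$, and
$B_*=-2/(3(\xi-1))$ is negative and of order $T$. Lemma~\ref{lem:rest} applies with
$K=O(T)$ and $\kappa\ge1/4$.

\medskip
(b) \emph{Choice of frequencies.} Divide $[0,\pi]$ into $m$ intervals of equal mass
for the density $(1+\frac12\cos\theta)/\pi$. Independently for $l=1,\dots,m$, draw
$\theta_l$ from this density restricted to the middle $99\%$, by mass, of the $l$-th
interval. Put
\[
\beta(j):=\frac1m\sum_{l=1}^m\cos(j\theta_l).
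\]
The mean of $\beta(j)$ is within $0.02$ of $1/4$ for $j=1$, and within $0.02$ of $0$
for $j\ge2$. By Hoeffding's inequality and a union bound, for large $m$ and
$T\le e^{m/5000}$ some outcome satisfies
\begin{equation}\label{eq:beta}
0.2\le\beta(1)\le0.3,\qquad|\beta(j)|\le0.05\quad(2\le j\le T).
\end{equation}

\emph{Choice of $H$.} We use the following result of Cand\`es and Fernandez-Granda
\cite[Proposition 2.1]{cf}. Let $q\ge128$, and consider points of the unit circle
separated by at least $2/q$ of its circumference. For any unimodular values at these
points, some trigonometric polynomial of degree at most $q$ takes those values and
has modulus less than $1$ everywhere else on the circle.

The points $e^{\pm\mathrm i\theta_l}$ meet the separation condition with $q=600m$.
Multiplying a suitable interpolant by $z^{2q}$, we get a polynomial $R$ with
exponents in $[q,3q]$, equal to $1$ at these points and of modulus less than $1$
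elsewhere on the circle. Averaging $R(z)$ with $\overline{R(\bar z)}$ makes its
coefficients real. Set
\[
H:=1-\tfrac12(R+R^4),\qquad D:=12q\ge\deg H.
\]
Then $H(e^{\pm\mathrm i\theta_l})=0$ and $H(1)\ne0$. Since $R$ and $R^4$ have disjoint
exponents, $|H_j|\le\frac12$ for $j\ge1$. Finally, $2/H-1$ has positive real part in
the open disc and equals $1$ at $0$. Carath\'eodory's coefficient inequality
therefore gives $|d_t|\le1$.

\emph{Choice of $G$.} Let $\eta:=1/(6D)$ and $T>60D$. Let $\psi_t$ increase linearly
from $\psi_0=-1-\eta\beta(T)$ to $\psi_{60D}=1$, and equal $1$ afterwards. Prescribe
\[
B_t:=\psi_t+\eta\beta(T-t)\quad(t\ge0),\qquad
G(z):=-H(z)(1-z)\sum_{t\ge0}B_tz^t.
\]
The series has simple poles at $1$ and $e^{\pm\mathrm i\theta_l}$, which the other
factors cancel. So $G$ is a polynomial of degree at most $n:=61D$, and $B_*=1$. We
have $b_0=-1$, so $G_0=1$. The increments of $\psi$ are at most $0.3\eta$, so
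$|b_t|\le3\eta$ for $t\ge1$. Hence
$|G_j|\le|H_j|+3\eta\sum_l|H_l|\le1$ for $j\ge1$, and the construction applies.

By \eqref{eq:beta}, $b_T\ge0.7\eta$, whereas $b_t\le0.65\eta$ for $t<T$. Likewise
$B_{T-1}\ge1+0.2\eta$, whereas $B_t\le1+0.05\eta$ for $t<T-1$. Lemma~\ref{lem:rest}
applies with $K=3$ and $\kappa\ge0.35\eta$. The loss is at least $\gamma/m^2$.

\medskip
(c) Draw the $\theta_l$ as in (b). By the Borel--Cantelli lemma, almost surely
$\max_l\operatorname{dist}(j\theta_l,\pi\mathbb Z)$ is at least a positive constant
times $j^{-2/m}$ for all $j\ge1$. Fix such an outcome. Then
$|\beta(j)|\le1-\gamma'j^{-4/m}$ for all $j\ge1$ and some $\gamma'\in(0,1)$.

Take $H$ as in (b), with $n=D$, $G=1$, $\kappa=1$ and $u^*=\frac12$. Put
$\omega:=\gamma'(T+n)^{-4/m}$. The sequence
\[
u_t=\frac12-\frac{\beta(T-t)}{2(1-\omega)},\qquad v_t=0
\]
has $e\equiv0$. It lies in $[0,1]$ for $-n\le t<T$, but $u_T\le-\omega/2$. At the
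population with this past, $J_{\tau-1}=0$. Because $|d_t|\le1$, restoring $u_T\ge0$
requires $\sum_l(|e_l|+v_l)\ge\omega/2$. Hence $J_\tau\ge\sigma\omega/2$ there.
\end{proof}

\section{Extension and Conclusion}

\subsection{The Inequality Budget and the Conjecture of Narasimha and Gast}

In \cite{ng}, \emph{at most} $\alpha N$ arms are active. The ergodicity assumption
there is condition (b) of Assumption~\ref{as:reach} with $P^0$ in place of
$P^\alpha$, and condition (a) is not assumed.\footnote{In \cite{ng} the first arm
follows a fixed action sequence, whereas we allow it any policy. The two readings
agree for $k=1$, and both hold under the sufficient condition $(P^0)^k>0$ given
there. Fixed sequences alone are too weak for $g$ to be attainable. Take two
rewarding states, each with its own correct action. The correct action leads to
either of them with probability $1/2$, and the wrong action leads to an absorbing
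state of reward zero. Fixed sequences of length two give overlap at least $1/2$, yet
the absorbing state earns less than $g$.} Their Conjecture~1 states that the window
needed for accuracy $\varepsilon$ depends only on $\varepsilon,S,\alpha,k,\rho$.

Add $N$ one-state arms of reward zero. This turns the budget into an equality
without changing the linear programs. The proofs of Theorems~\ref{thm:gap}
and~\ref{thm:main} use Assumption~\ref{as:reach} only through
Lemma~\ref{lem:bounds}, so it suffices to check that lemma with $f=h$.

The added arms cannot all be active, so $\lambda\ge0$ and $\lambda+p_t\ge0$ on
optimal price paths. Up to a constant on each type, $U_t:=h-V_t$ is the single-armed
value at the prices $\lambda+p_t$. Over $k$ steps any policy earns at most $k$ net of
these prices, and the passive policy earns at least $-k$. Hence
\[
\spn U_t\le2k+(1-\rho)\spn U_{t+k}.
\]
The same comparison gives the existence of $h$ and $\spn h\le2k/\rho$, as in
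Section~\ref{sec:lemmas}. It also gives $\spn U_t\le2k+\spn h$ over the last $k$
steps. So $\spn V_t\le C$. Some arm is active at each step, so
$\lambda\le2+\spn h$ and $\lambda+p_t\le2+\spn U_{t+1}$. Finally,
\[
0\le J_\tau(x_0)=x_0\cdot V_0\le x^*\cdot V_0+\spn V_0\le C,
\]
since $x^*\cdot V_0\le J_\tau(x^*)=0$. The remaining bounds follow as in
Section~\ref{sec:lemmas}. The conjecture therefore holds, with
$\tau(\varepsilon)=\lceil(C/\varepsilon)^{52S^2}\rceil$.

\subsection{Conclusion}

The window that MPC needs does not grow with the size or the diversity of the
population. It is governed by the oscillations that the budget can sustain, which
are absent from almost every homogeneous model. Two questions remain open.

\subsubsection{The Exact Worst-Case Rate}
The worst-case exponent of the residual lies between $1/(52S^2)$ and $O(1/S)$, by
Theorems~\ref{thm:main} and~\ref{thm:lower}(c). The closed-loop loss can be smaller
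than the residual, and we do not know whether it is always $O(1/\tau)$ for fixed
$S,\alpha,k,\rho$. If it is, Theorem~\ref{thm:lower}(b) forces the constant to be
exponential in $S$ when $k$ is of order $S$. That theorem concerns the deterministic
closed loop; we have not proved its analogue for finite $N$.

\subsubsection{Several Budgets}
In a weakly-coupled MDP the price is a vector. Steps One and Two of the proof of
Theorem~\ref{thm:main} do not use its dimension, but in Step Three one scalar
recurrence no longer determines it.

\section{Proofs of the Technical Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
\emph{The static multipliers.} The Lagrangian of \eqref{eq:static} has maximum
$g\le1$. Evaluating it at the all-passive and all-active policies gives
$\lambda\alpha\le2$ and $-\lambda(1-\alpha)\le2$.

Let $U$ be an optimal discounted value function for the reward $r-\lambda a$. Within
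a type, compare the optimal policy from a maximizer of $U$ with $k$ steps of the
linear control from a minimizer. Condition (b) gives
$\spn U\le k(2+|\lambda|)+(1-\rho)\spn U$. So $\spn U\le C$ uniformly in the discount
factor, and a vanishing-discount subsequence yields a solution of \eqref{eq:acoe}.
The same comparison bounds the span of any solution. Hence $h,c\le C$.

\emph{The value.} First let $f=h$. We use the align and steer construction of
\cite{yan}. After $k$ steps of the linear control, the population is
$\rho x^*+(1-\rho)x'$ for some $x'\in\Delta$, by condition (a). The first part can rest
at $x^*$ for free, so
\[
\sup J_{m+k}\le Ck+(1-\rho)\sup J_m.
\]
Thus $0\le J_m\le C$ for all $m$. Passing to $f=0$ changes $J_m$ by at most $\max h$.

\emph{The prices.} Take an optimal price path and an optimal trajectory $(x_t,y_t)$
for the same window and initial population. Summing \eqref{eq:dual} shows that every
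$y_t\cdot A_t$ vanishes. Hence $x_t\cdot V_t=J_{\tau-t}(x_t)\ge0$. For each
$a\in\{0,1\}$, the definition of $V_t$ and \eqref{eq:dual} then give
\[
0\le x_t\cdot V_t\le\max c+p_t(a-\alpha)+(x_tP^a)\cdot V_{t+1}\le C+p_t(a-\alpha).
\]
So $|p_t|\le C$.

\emph{The remaining bounds.} With bounded prices, condition (b) gives
$\spn V_t\le Ck+(1-\rho)\spn V_{t+k}$. Over the last $k$ steps,
$\spn V_t\le Ck+\spn V_\tau$. Hence $\spn V_t\le C$, and so $A_t\le C$. For any
$x\in\Delta$, we have $|x\cdot V_t-x_t\cdot V_t|\le\spn V_t$, which bounds
$|x\cdot V_t|$. Finally,
$J_\tau(x_0)-J_\tau(x)\le(x_0-x)\cdot V_0\le C\|x_0-x\|_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:roots}]
Let $P\varphi=\nu\varphi$, normalized so that $\|\varphi\|_\infty=\varphi(s_0)=1$. Then
$\|\zeta P\varphi-\varphi\|_\infty\le\eta$. The functions
$D_l:=1-\operatorname{Re}(\zeta^l\varphi)$ are nonnegative and satisfy
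$PD_{l+1}\le D_l+\eta$.

Choose $s_{l+1}$ with $P(s_l,s_{l+1})\ge1/S$. Then
$D_{l+1}(s_{l+1})\le S(D_l(s_l)+\eta)$, and $D_0(s_0)=0$. For $l\le S$ it follows that
$D_l(s_l)\le C\eta$, and so $|\zeta^l\varphi(s_l)-1|\le C\sqrt\eta$. Two of the states
$s_0,\dots,s_S$ coincide. Hence $|\zeta^q-1|\le C\sqrt\eta$ for some $1\le q\le S$,
and $q$ divides $S!$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}\label{sec:gap}

\begin{proof}
Let $X_t$ be the population of the $N$-armed system, and let $y_t$ be the first
control of the plan computed at time $t$. The rounding is unbiased, so the
conditional mean of $X_{t+1}$ is $\phi(y_t)$. By \eqref{eq:rot},
$g-\mathcal V^N_\tau$ is the upper limit of the time averages of $\E[y_t\cdot c]$.
Dynamic programming gives
\[
y_t\cdot c=J_\tau(X_t)-J_{\tau-1}(\phi(y_t))
\le\delta_\tau+\big[J_{\tau-1}(X_t)-J_{\tau-1}(X_{t+1})\big]
+\big[J_{\tau-1}(X_{t+1})-J_{\tau-1}(\phi(y_t))\big].
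\]
The first bracket telescopes. Let $\mathcal F$ be the set of functions $V_0$ that
arise from optimal price paths for the window $\tau-1$. By \eqref{eq:dual}, the second
bracket is at most
\[
\Gamma:=\sup_{V\in\mathcal F}\,(X_{t+1}-\phi(y_t))\cdot V.
\]

Condition on the history up to the choice of $y_t$. Reveal first the rounding moves
and then the transitions of the arms, one at a time. For a fixed function $U$, this
writes $N(X_{t+1}-\phi(y_t))\cdot U$ as a sum of at most $2N$ martingale differences,
each bounded by $2\spn U$. By Azuma's inequality, the process defining $\Gamma$ is
centered and sub-Gaussian for the pseudometric $C\spn(V-V')/\sqrt N$. Dudley's
inequality \cite[Theorem 8.1.3]{vershynin} then gives
\[
\E\,\Gamma\le\frac C{\sqrt N}\int_0^C\sqrt{\log\mathcal N(\eta)}\,d\eta,
\]
where $\mathcal N(\eta)$ is the covering number of $\mathcal F$ at radius $\eta$ for the
seminorm $\spn$.

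Two price paths satisfy $\spn(V_0-V_0')\le\sum_t|p_t-p'_t|$, and optimal prices are
bounded by $C$. Hence $\log\mathcal N(\eta)\le\tau\log(1+C\tau/\eta)$, which proves the
general bound.

For identical arms, $\mathcal F$ is a bounded subset of $\mathbb R^S$ modulo constants,
so $\log\mathcal N(\eta)\le S\log(1+C/\eta)$. Under the overlap condition on rows,
$\spn(V_0-V_0')\le\sum_t(1-\rho)^t|p_t-p'_t|$, so
$\log\mathcal N(\eta)\le C\log^2(2+1/\eta)$. In both cases the integral is at most $C$.
\end{proof}

\end{document}
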